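# Score-Based Generation in Two Evaluations with Deflected α-Stable Noise and Zero Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of a score-based generative model is its number of score evaluations. With Brownian noise, about $\sqrt d$ evaluations are necessary in dimension $d$ in the worst case, even when the score has inverse-polynomial error. We prove that a suitably designed α-stable noise removes this dependence on the dimension. The noise is obtained from that of the Lévy-Itō Model by deflecting jump directions through a small random angle, independently of the data. After the data are padded with polylogarithmically many zeros, **two** evaluations of an inverse-polynomially $L^2$-accurate fractional score sample the Gaussian smoothing of any distribution with second moment at most $d$. Both the smoothing and the total variation error may be inverse-polynomially small. No additive noise gives the same guarantee with one evaluation. Without padding, a number of evaluations independent of $d$ suffices for smoothed distributions on a cube, at fixed side length, smoothing and error. The results concern query complexity: the required accuracy has a large exponent, and we do not bound the cost of learning the score.

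## 1 Introduction

Score-based generative models [14] produce a sample by evaluating a learned score many times. Yoon, Park, Kim and Lim [19] replaced Brownian motion by an α-stable Lévy motion with independent components. They observed that the resulting Lévy-Itō Model (LIM) converges in fewer function evaluations (NFEs) on MNIST. Isotropic and discrete-time versions followed [20, 13, 12]. Theory has not confirmed an acceleration. Hammani and Boyer [6] separate stable from Brownian dynamics in the tails but not in global convergence, and Cherkaoui et al. [5] find that gains in initialization can be lost in training. Meanwhile, the Brownian problem has been settled: at inverse-polynomial score error, $\widetilde\Omega(\sqrt d)$ evaluations are necessary [18] and $\widetilde O(\sqrt d)$ suffice [4, 16]. We ask how far below $\sqrt d$ a Lévy process can go.

We show that it can go down to two evaluations, provided the data are padded with a few zeros and the score error is a sufficiently small inverse polynomial. We also show that two is optimal for this guarantee, and that a dimension-free number suffices without padding on the class used in the Brownian lower bound. The reason is that a centered Gaussian law is determined by a covariance matrix, whereas a stable law with $\alpha<2$ carries an arbitrary distribution of jump directions. Far from the data, the stable score reflects a single jump. We use this to make one stable score simulate the denoisers of a large family of other noises.

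The noises that we simulate come from randomized algorithms. We use isolation by hashing [15], precision sampling and $\ell_1$-sampling [1, 10, 9], random sign sketches [3], and pseudorandom generators for sketches [7, 8]. The lower bound adapts the peeling argument of [11]. Viewing the data from an additional coordinate also appears in Poisson flow models [17]. Our contribution is to realize such algorithms through the $L^2$-accurate score of an exactly α-stable process, and to obtain the resulting evaluation counts.

## 2 Few-Step Generative Models with Lévy Processes

### 2.1 Background

**Deflected α-stable motion** Fix $1<\alpha<2$. Let $\theta_1,\dots,\theta_n$ be random vectors in $\mathbb R^n$ with $\theta_j-e_j\perp e_j$ and $|\theta_j-e_j|\le1$. The *deflected α-stable motion* is the Lévy process with

$$\mathbb E e^{i\langle\zeta,L_t\rangle}=e^{-t\psi(\zeta)},\qquad \psi(\zeta)=\sum_{j=1}^n\mathbb E|\langle\zeta,\theta_j\rangle|^\alpha .\tag{1}$$

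It is symmetric and exactly α-stable. The choice $\theta_j=e_j$ gives the noise of [19].

**Forward process and fractional score** Let $Y\in\mathbb R^d$ be the data, padded with zeros to dimension $n\ge d$. As in [18, 4], the target is a Gaussian smoothing of the data. We set

$$X=Y+\gamma G,\qquad X_t=X+L_t,\qquad D_t(x)=\mathbb E[X\mid X_t=x],$$

where $G\sim\mathcal N(0,I_n)$ and $Y,G,L$ are independent. Write $p_t$ for the density of $X_t$, and $\pi_\gamma$ for the law of the first $d$ coordinates of $X$.

Let $\mathcal D$ be the Fourier multiplier with symbol $i\nabla\psi/\alpha$. Without deflection it is the operator $\partial_{|x|}^{\alpha-2}\nabla$ of [19]. The fractional score is $S_t=\mathcal Dp_t/p_t$, and the probability ODE is $\dot x=-S_t(x)$. Differentiating (1) gives the fractional Tweedie identity (compare [20, 6])

$$S_t(x)=\frac{D_t(x)-x}{\alpha t}.\tag{2}$$

An evaluation of the score is therefore equivalent to an evaluation of the denoiser.

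**Accuracy** A measurable function $\widehat D_t$ is *ε-accurate* if $\mathbb E|\widehat D_t(X_t)-D_t(X_t)|^2\le\varepsilon^2$. A sampler accesses the data only by evaluating $\widehat D_t$ at points of its choice. No regularity of $\widehat D_t$ is assumed.

### 2.2 Sampling with Two Evaluations

**Theorem 2.1** (Two evaluations suffice)**.** There is $C=C(\alpha)$ with the following property. For all $d\ge1$ and $\gamma,\delta\in(0,1]$, there exist a dimension $n\le d+C\log^3(2d/\gamma\delta)$, a deflected α-stable motion in $\mathbb R^n$, a time $t\le1$, and a sampler that makes two evaluations. For every $Y$ with $\mathbb E|Y|^2\le d$ and every $(\gamma\delta/2d)^C$-accurate $\widehat D_t$, its output $\widehat X$ satisfies

$$\mathrm{TV}\big(\mathrm{Law}(\widehat X),\pi_\gamma\big)\le\delta .$$

Only the last direction is deflected, and $|\theta_n-e_n|\le1/d$. The sampler uses $\mathrm{poly}(d/\gamma\delta)$ arithmetic operations.

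See Appendix C for the proof. The second query depends on the first answer, and this is unavoidable.

**Theorem 2.2** (One evaluation does not suffice)**.** Let $d$ be large, $n\ge d$, $\gamma=\delta=1/d$ and $0<\varepsilon\le1$. Consider any countable family of additive noises in $\mathbb R^n$, each with an ε-accurate denoiser. Suppose that a sampler chooses its $Q$ queries before seeing any answer, and has error at most $\delta$ for every $Y\in[-1,1]^d$ and all such denoisers. Then, for an absolute constant $c>0$,

$$Q\,n\log(nQ/\varepsilon)\ge c\,d\log^2d .$$

For $n=O(d)$ and $\varepsilon=d^{-O(1)}$ this gives $Q=\Omega(\log d)$. Thus Theorem 2.1 is false with one evaluation, whatever the noise. See Appendix D.

Padding is not the source of the dimension-free behavior.

**Theorem 2.3** (No padding)**.** There is an absolute constant $C$ with the following property. Fix $R\ge\gamma>0$ and $\delta\in(0,1)$, and let $d\ge d_0(\alpha,R,\gamma,\delta)$. There exist a deflected α-stable motion in $\mathbb R^d$ with all $|\theta_j-e_j|\le1/d$, a time $t$, and a sampler that makes at most $(CR/\gamma\delta)^{20}$ evaluations in two parallel rounds. For every $Y\in[-R,R]^d$ and every $d^{-C}$-accurate $\widehat D_t$, its output law is within $\delta$ of $\pi_\gamma$ in total variation.

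See Appendix E.

### 2.3 Score Function Far from the Data

Both samplers rest on the next theorem. We state it for $\gamma=1$, and write $x_{-i}$ for $x$ with coordinate $i$ deleted.

**Theorem 2.4** (A stable score simulates other denoisers)**.** Let $K\ge K_0(\alpha)$ be an integer, $2\le n\le K$, and $\emptyset\ne I\subset\{1,\dots,n\}$. Let $(\ell,U)$ be a random pair independent of $X$. Assume that the label $\ell$ takes at most $K^{n-1}$ values, and that $U\in\mathbb R^{n-1}$ satisfies $|U|\le K$.

There are a time $t\le1$ and a deflected motion, with $|\theta_j-e_j|\le K^{-8}\mathbf 1_{j\in I}$, for which the following holds. Suppose that $\mathbb E|Y|^2\le K$, that $|Y_j|\le K$ for $j\in I$, and that $\widehat D_t$ is $K^{-122}$-accurate. Then for every $i\in I$,

$$\mathbb E\Big|\widehat U_i(\omega,\ell,X_{-i}+U)-\mathbb E[U\mid\ell,X_{-i}+U]\Big|\le\frac1K .\tag{3}$$

Here $\omega$ is independent and uniform on $[0,1]$, and $\widehat U_i(\omega,\ell,v)$ is computed from at most one evaluation of $\widehat D_t$, by formula (7). The motion, the time and the formula do not depend on the law of $Y$.

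**The two queries** We apply Theorem 2.4 to lattice-valued noises with heavy-tailed pseudorandom weights. Among polynomially many such noises, a few have a posterior concentrated at a single lattice point. The first evaluation returns, in the padded coordinates, a sketch that identifies one of these noises. The second evaluation returns the lattice point, which gives the sample.

### 2.4 Loss Function

The hypothesis on $\widehat D_t$ concerns the usual denoising loss at a single time:

$$\mathcal J(\widehat D_t)=\mathbb E|\widehat D_t(X+L_t)-X|^2,\qquad \mathcal J(\widehat D_t)-\mathcal J(D_t)=\mathbb E|\widehat D_t(X_t)-D_t(X_t)|^2 .$$

The minimum is finite although $L_t$ has infinite variance. Thus ε-accuracy means excess loss at most $\varepsilon^2$. No distillation or consistency objective is involved.

## 3 Comparison with Brownian Motion

| Noise | Data | Padding | NFE |
|---|---|---|---|
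| Brownian [18] | cube; fixed $R,\gamma,\delta$ | any | $\widetilde\Omega(\sqrt d)$ |
| Brownian [4] | $\mathbb E\lvert Y\rvert^2\le d$ | none | $\widetilde O(\sqrt d)$ |
| Deflected stable (Theorem 2.1) | $\mathbb E\lvert Y\rvert^2\le d$ | polylogarithmic | $2$ |
| Deflected stable (Theorem 2.3) | cube; fixed $R,\gamma,\delta$ | none | $O(1)$ |

The lower bound of [18] holds for $Y\in[-R,R]^d$, $\gamma<R/2$, total variation error below $0.99$, and *every* inverse-polynomial accuracy. Zero padding does not affect it, because the Brownian score in the padded coordinates is a known linear function. That paper measures the error of the normalized noise predictor, which at our time $t$ differs from the denoiser error by a polynomial factor. Hence the separation holds for the same targets in the same accuracy regime.

The results have limitations. The constants are large and not optimized, and the accuracy exponents are in the thousands or more. The queries lie in a region of inverse-polynomial probability. The denoiser of the designed noise may be harder to represent or learn than a Gaussian denoiser. Our samplers do not discretize a reverse SDE and do not use the time-reversal formula of [19]. We claim no speed-up for undeflected noise.

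## 4 Conclusion

The $\sqrt d$ barrier of diffusion sampling does not extend to α-stable noise. At sufficiently small inverse-polynomial score error, a small deflection of the LIM noise gives a dimension-free number of evaluations on the class used in the Brownian lower bound. With polylogarithmic padding, two evaluations suffice for the smoothing of any distribution with second moment at most $d$, and one does not. It remains open how small the accuracy exponent can be, and whether such a noise can have efficiently learnable scores.

# Appendix

The main idea is as follows. At a small time, the process reaches height $H$ in coordinate $i$ essentially only by one jump of length about $H$. If the jump direction is $e_i+V/H$, that jump displaces the other coordinates by almost exactly $V$. At this height, the stable denoiser is therefore the denoiser of the noise $V$, which we are free to choose. Because the tails are heavy, the region has inverse-polynomial probability, so an $L^2$ guarantee still controls it.

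Appendix A makes this precise, and Appendix B prepares the noises to be simulated. Appendices C, D and E prove Theorems 2.1, 2.2 and 2.3.

Except in Appendix D, we divide space by $\gamma$ and take $\gamma=1$. Since $\gamma L_t\overset d=L_{\gamma^\alpha t}$, undoing this multiplies the time by $\gamma^\alpha$ and the accuracy by $\gamma$. We write $\varphi$ for the standard Gaussian density in any dimension.

## A Far Field of the Stable Score

In this section $C$ depends only on $\alpha$, and the hypotheses of Theorem 2.4 are in force. The generator of (1) is [2]

$$\mathcal Lf(x)=c_\alpha\sum_j\mathbb E\int_0^\infty\Delta_{r\theta_j}f(x)\,\frac{dr}{r^{1+\alpha}},\qquad \Delta_zf(x)=f(x+z)+f(x-z)-2f(x),$$

where $c_\alpha=\Gamma(\alpha+1)\sin(\pi\alpha/2)/\pi$. Let $P_t$ be its semigroup, and set

$$\Lambda=K^9,\qquad H=K^{17},\qquad t=H^{-4},\qquad\kappa=c_\alpha tH^{-1-\alpha}.$$

Let $V\in\mathbb R^{n-1}$ be random with $|V|\le\Lambda$. For $j\in I$, obtain $\theta_j$ from $V/H$ by inserting a $1$ in position $j$. For $j\notin I$, put $\theta_j=e_j$.

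Let $p_0$ be the density of $X$ and put $f(y)=(1,y)\,p_0(y)$, so that $P_tf=(p_t,p_tD_t)$. Fix $i\in I$ and write $x=(x_i,x')$.

**Lemma A.1.** Let $\Sigma=\{H\le x_i\le H+1,\ |x'|\le\Lambda\}$ and $f^\flat(x')=\mathbb E\int_{\mathbb R} f(u,x'-V)\,du$. Then

$$\int_\Sigma|\kappa^{-1}P_tf(x)-f^\flat(x')|\,dx\le CK^{-6}.\tag{4}$$

*Proof.* Since $p_0$ is a mixture of unit Gaussians, we may differentiate under the mixture. Every iterated derivative of $f$ of order at most four along unit vectors has $L^1$ norm at most $CK$. With $F=\{y:\max_{j\in I}|y_j|\ge H/2\}$, we also have

$$\int(1+|y|)(|f|+|\nabla f|)\le CK^2,\qquad\int_F(|f|+|\nabla^2f|)\le e^{-H}.\tag{5}$$

The second bound holds because $X\in F$ forces $|G_j|\ge H/4$ for some $j$.

*Expansion in time.* We have $\|\Delta_z\Delta_{z'}f\|_1\le CK\min(1,|z|^2)\min(1,|z'|^2)$, and hence $\|\mathcal L^2f\|_1\le CK^3$. The formula $P_tf-f-t\mathcal Lf=\int_0^t(t-s)P_s\mathcal L^2f\,ds$ gives

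$$\kappa^{-1}\|P_tf-f-t\mathcal Lf\|_1\le CK^3tH^3=CK^3/H .$$

*Only one kind of jump matters.* Let $x\in\Sigma\subset F$. For $j\ne i$, the whole line $x+\mathbb R\theta_j$ lies in $F$. This is clear for $j\notin I$. For $j\in I$, coordinate $i$ of $x+r\theta_j$ is at least $H/2$ when $|r|\le H^2/(2\Lambda)$, and otherwise coordinate $j$ has modulus at least $H/2$. Moreover, $x+r\theta_i\in F$ for $r\ge-H/2$.

Apply (5), using the second derivative for $r\le1$ and the function itself for $r>1$. Up to an error $CKe^{-H}/\kappa$ in $L^1(\Sigma)$, the function $\kappa^{-1}(f+t\mathcal Lf)$ equals

$$\mathbb E\int_{H/2}^\infty f\big(x_i-r,\ x'-rV/H\big)\,(H/r)^{1+\alpha}\,dr.\tag{6}$$

*Freezing the jump length.* In (6), replace $(H/r)^{1+\alpha}$ by $1$, replace $rV/H$ by $V$, and extend the integral to $\mathbb R$. For $r\ge H/2$ we have $|(H/r)^{1+\alpha}-1|\le48|r-H|/H$ and $|rV/H-V|\le\Lambda|r-H|/H$. For $r<H/2$ we have $1\le2|r-H|/H$. With $u=x_i-r$ we have $|r-H|\le1+|u|$. The three changes therefore cost, in $L^1(\Sigma)$, at most

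$$\frac{C\Lambda}H\int(1+|y|)(|f|+|\nabla f|)\le CK^{-6}.\qquad\square$$

*Proof of Theorem 2.4.* Assign to the labels distinct points $o_\ell\in K^7\{0,\dots,K-1\}^{n-1}$, and take $V=o_\ell+U$. Let $\Pi$ be the projection onto the ball of radius $2K^2$. Define

$$\widehat U_i(\omega,\ell,v)=v-\Pi\big(\widehat D_t(H+\omega,\ o_\ell+v)_{-i}\big)\quad\text{if }|v|\le K^2,\tag{7}$$

and $\widehat U_i=0$ otherwise. The case $|v|>K^2$ contributes at most $K\,\mathbb P(|X|>K^2/2)\le8K^{-2}$ to (3). The remaining query points lie in $\Sigma$, in disjoint regions for different labels.

From now on, delete coordinate $i$ from all denoisers and the corresponding component from $f$. Let $p^*(\ell,v)$ be the joint density of $(\ell,X_{-i}+U)$, and put $D^*=v-\mathbb E[U\mid\ell,v]$. Then $|D^*|\le2K^2$ for $|v|\le K^2$.

The contribution of label $\ell$ to $f^\flat(o_\ell+v)$ is $(p^*,p^*D^*)$. The point $X_{-i}+V$ enters the region of a wrong label only if $|X|\ge K^7/2$. The other labels thus contribute a total $L^1$ mass of at most

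$$\mathbb E\big[(1+|X|)\mathbf 1_{|X|\ge K^7/2}\big]\le8K^{-6}.$$

Put $p=p_t/\kappa$. By (4), the pairs $(p,pD_t)$ and $(p^*,p^*D^*)$ differ by at most $CK^{-6}$ in $L^1$ over the query regions. Pointwise,

$$p^*|\Pi\widehat D_t-D^*|\le p|\widehat D_t-D_t|+|pD_t-p^*D^*|+6K^2|p-p^*|.$$

The first term integrates to at most $K^{-122}/\kappa\le CK^{-3}$, and the others to at most $CK^{-4}$. This proves (3) for large $K$. $\square$

## B Lattices and Heavy-Tailed Weights

A random shift reduces sampling from a smooth density to sampling on a lattice. Let $\mu$ be a mixture of unit Gaussians on $\mathbb R^m$. Let $\mathcal V$ be a half-open box whose side lengths are multiples of $h$, and let $\Omega\subset h\mathbb Z^m$ be finite and nonempty. For $v\in\mathcal V$, define

$$Z_v=h^m\sum_{z\in\Omega}\mu(v-z),\qquad\lambda_v(z)=h^m\mu(v-z)/Z_v\quad(z\in\Omega).$$

Given $X'\sim\mu$, let $z^*$ be uniform among the lattice points with $X'+z^*\in\mathcal V$.

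**Lemma B.1.** Suppose that $\mathbb P(z^*\notin\Omega)\le\beta$ and $(1+h)^m\le1+\beta$. Let $v$ be uniform on $\mathcal V$, and let $z\sim\lambda_v$. Then $\mathbb P(Z_v<1/2)\le6\beta$ and $\mathrm{TV}(\mathrm{Law}(v-z),\mu)\le2\beta$.

*Proof.* Unimodality gives $h\sum_{z\in h\mathbb Z}\varphi(u-z)\le1+h$ for every $u$, so $Z_v\le1+\beta$.

Every translate of $\mathcal V$ contains $\mathrm{vol}(\mathcal V)/h^m$ lattice points. Thus, if $\lambda_v$ is replaced by $Z_v\lambda_v$, then $v-z$ has the subprobability density $\mu(y)\,\mathbb P(z^*\in\Omega\mid X'=y)$. This is within $\beta$ of $\mu$ in $L^1$.

In particular $\mathbb EZ_v\ge1-\beta$, and so $\mathbb E|Z_v-1|\le3\beta$. Both claims follow. $\square$

If side $j$ of $\mathcal V$ is $[0,P)$, then

$$\mathbb P\big(z_j^*\notin[0,P)\big)\le(\mathbb E|X'_j|+h)/P.\tag{8}$$

We next introduce the weights of precision sampling [1]. Let $N$ be large, and let $M\ge|\Omega|$ be a power of two with $1+\ln M\le N^2$. Embed $\Omega$ in the field $\mathbb F$ with $2M$ elements, and identify $\mathbb F$ with $\{1,\dots,M\}\times\{\pm1\}$. For a uniform seed $s=(s',s'')\in\mathbb F^2$, write $s'z+s''=(J_z,\xi_z)$. These pairs are uniform and pairwise independent.

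For a probability $\lambda$ on $\Omega$, set

$$W_z=M/J_z\ge1,\qquad a_z=\lambda(z)W_z,\qquad A=\sum_za_z\ge1.$$

Call $z$ *dominant* if $A-a_z\le N^{-6}a_z$. At most one point is dominant.

**Lemma B.2.** (i) We have $\mathbb EW_z\le N^2$. For $u\ge1$,

$$\frac{\lambda(z)}u-\frac1M\le\mathbb P(a_z\ge u)\le\frac{\lambda(z)}u,\qquad \mathbb E\min(a_z,u)^2\le2u\lambda(z).$$

(ii) For $u\ge N^9$,

$$\mathbb P(A\ge u)\le\frac{1+3/N}u,\qquad\mathbb P(a_z\ge u,\ z\text{ dominant})\ge\Big(1-\frac1N\Big)\mathbb P(a_z\ge u).$$

*Proof.* (i) The mean of $W_z$ is the $M$th harmonic number. For every $u>0$, we have $\mathbb P(a_z\ge u)=\min(1,\lfloor M\lambda(z)/u\rfloor/M)$. Integrating this tail gives the last bound.

(ii) Some $a_z$ reaches $(1-1/N)u$ with probability at most $(1+2/N)/u$. If none does and $A\ge u$, then

$$\sum_{z\ne z'}a_za_{z'}=\sum_za_z(A-a_z)\ge u^2/N.$$

The left side has mean at most $N^4$, so this event has probability at most $N^5/u^2\le1/(Nu)$.

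Finally, pairwise independence gives $\mathbb E[A-a_z\mid a_z\ge u]\le N^2$. Markov's inequality at the level $N^{-6}u$ proves the second claim. $\square$

## C The Two-Evaluation Sampler

Let $N=\lceil C_0d/(\gamma^2\delta)\rceil$, with the original $\gamma$ and a large $C_0=C_0(\alpha)$. After rescaling, the first $d$ coordinates of $X$ have a density $\mu$ with second moment at most $N$. Set

$$h=N^{-2},\quad\mathcal V=[0,N^2)^d,\quad\Omega=\mathcal V\cap h\mathbb Z^d,\quad B=N^{10},\quad k_0=\lceil10^4\ln^2N\rceil .$$

Take a power of two $M\in[NB|\Omega|,2NB|\Omega|]$. Then $1+\ln M\le N^2$. By (8), Lemma B.1 applies with $\beta=2/N$.

### C.1 Selecting a dominant point

Fix any probability $\lambda$ on $\Omega$. Consider $B$ *blocks* $(s_b,g_b)\in\mathbb F^2\times\{\pm1\}^{k_0}$. The seed $s_b$ defines $W_z^b$, $a_z^b$ and $A_b$ as in Appendix B. Define the sketch

$$y=\sum_{b=1}^BA_bg_b .$$

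For $E\subset\Omega$ and $c>0$, let $\mathcal E_c(E)$ be the event that $\max_bA_b\le B^2$, and that some block $b$ has a dominant point in $E$ and satisfies

$$\langle y,g_b-g_{b'}\rangle\ge ck_0\quad\text{for all }b'\ne b.\tag{9}$$

**Lemma C.1.** For independent uniform blocks, $\mathbb P(\mathcal E_7(E))\ge\lambda(E)-O(1/N)$.

*Proof.* We first show that, with probability $1-O(1/N)$, every maximizer of $\langle y,g_b\rangle$ has $A_b\ge N^9$.

Put $u_0=B/(4\ln N)$ and $A_*=\max_bA_b$. Summing over the possible dominant points in Lemma B.2 gives $\mathbb P(A_b\ge u_0)\ge1/(2u_0)$. Hence $A_*\ge u_0$ except with probability $N^{-2}$.

By pairwise independence, $\mathbb E\min(A_b,u_0)^2\le2u_0+N^4\le3u_0$. Thus $\sum_b\min(A_b/u_0,1)^2$ has mean at most $12\ln N$. By Chernoff's bound, it is at most $25\ln N$ except with probability $N^{-4}$. On these two events,

$$\sum_bA_b^2\le25A_*^2\ln N.$$

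Condition on the seeds. Hoeffding's inequality gives

$$\mathbb P\big(|\langle y,g_b\rangle-k_0A_b|>k_0A_*/4\big)\le2e^{-k_0/(800\ln N)}\le2N^{-12}.$$

After a union bound, every maximizer has $A_b\ge A_*/2\ge N^9$, as claimed.

We next show that the selection is nearly unbiased. Except with probability $B^2e^{-k_0/8}$, the signs are *separated*, meaning that $\langle g_b,g_{b'}\rangle\le k_0/2$ for all $b\ne b'$. Fix separated signs and all seeds other than $s_b$. Each $\langle y,g_b-g_{b'}\rangle$ is then an affine function of $A_b$ with slope at least $k_0/2$. So there is a threshold $\vartheta_b$, not depending on $s_b$, such that $b$ is a maximizer exactly when $A_b\ge\vartheta_b$. Moreover, (9) holds with $c=7$ when $A_b\ge\vartheta_b+14$.

Let $u_b=\max(\vartheta_b,N^9)$, with $u_b=\infty$ if the signs are not separated. The first part of the proof and Lemma B.2(ii) give

$$1-O(1/N)\le\sum_b\mathbb P(A_b\ge u_b)\le(1+3/N)\sum_b\mathbb E[1/u_b].$$

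The events $\{a_z^b\ge u_b+14,\ z\text{ dominant in block }b\}$ are disjoint over pairs $(b,z)$. By Lemma B.2, their total probability over all $b$ and all $z\in E$ is at least

$$\Big(1-\frac1N\Big)\lambda(E)\sum_b\mathbb E\frac1{u_b+14}-\frac{B|\Omega|}M\ge\lambda(E)-O(1/N).$$

Finally, $\mathbb P(A_*>B^2)\le N^2/B$. $\square$

### C.2 A short seed

Independent blocks contain too many bits to fit in a label, so we use a pseudorandom generator, as in [8]. A read-once branching program of width $w$ reads $B$ symbols in order and has at most $w$ states after each symbol. Its transition rules are arbitrary.

We use the following result of [7]. There is a generator of $B$ symbols of $m$ bits, with seed length $O(m+\log B\cdot\log(Bw/\epsilon))$, that changes the acceptance probability of every such program by at most $\epsilon$ relative to independent uniform symbols. It is computable in time polynomial in $B$ and the seed length.

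**Lemma C.2.** The blocks can be generated from a uniform seed $\sigma$ of $O(d\log N+\log^4N)$ bits so that each block is uniform and, for every $\lambda$ and $E$,

$$\mathbb P(\mathcal E_3(E))\ge\lambda(E)-O(1/N).$$

*Proof.* Round each $A_b$ down to a multiple of $1/B$, and let $\bar y$ be the resulting sketch. Then $|\bar y-y|_\infty\le1$. Define $\bar{\mathcal E}_5$ by using $\bar y$ in (9), so that $\mathcal E_7\subset\bar{\mathcal E}_5\subset\mathcal E_3$.

Partition $\bar{\mathcal E}_5$ according to the winning index $b$ and the values of $g_b$ and $\bar y$. There are $N^{O(k_0)}$ parts. Each is recognized by a program of width $N^{O(k_0)}$: it stores the partial sum of the rounded sketch, and every other condition involves one block at a time.

Apply the generator with $\epsilon=N^{-C'k_0}$ for a large absolute $C'$, sum over the parts, and use Lemma C.1. A block has $O(d\log N+k_0)$ bits, which gives the stated seed length.

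Finally, add one independent uniform mask, bitwise modulo two, to all blocks. This makes each block uniform. It preserves the guarantee because the class of programs is closed under such shifts. $\square$

### C.3 Noise and sampler

Put $k=k_0\lceil\ln N\rceil$, $n=d+k+1$ and $\eta=N^{-33}$. Regard $g_b$ as a vector in $\mathbb R^k$ by appending zeros. For every $\sigma$, every $b\in\{1,\dots,B\}$ and every $z\in\Omega$, give weight $W_z^b$ to each of the two outcomes

$$\ell=(\sigma,0),\ \ U=(z,\eta g_b)\qquad\text{and}\qquad\ell=(\sigma,b),\ \ U=(z,0).$$

Weights of coinciding outcomes are added. Normalizing defines the law of $(\ell,U)$. Since each block is uniform, the total weight is at most $2BN^2|\Omega|$ times the number of seeds.

Apply Theorem 2.4 with $I=\{n\}$ and $K=N^{C_1}$. For a large absolute integer $C_1\ge80$, there are at most $K^{n-1}$ labels, and the other hypotheses hold because $Y_n=0$ and $\mathbb E|Y|^2\le N$.

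The sampler draws $\omega$, $\sigma$ and $v\in\mathcal V$ uniformly, and $w\sim\mathcal N(0,I_k)$, all independently. It then makes two evaluations.

1. Let $\hat y$ be the last $k$ coordinates of $\widehat U_n(\omega,(\sigma,0),(v,w))$. Choose $b$ maximizing $\langle\hat y,g_b\rangle$.
2. Round the first $d$ coordinates of $\widehat U_n(\omega,(\sigma,b),(v,w))$ to a point $\hat z\in h\mathbb Z^d$. Output $v-\hat z$.

*Proof of Theorem 2.1.* Take $\lambda=\lambda_v$. The event $\mathcal G=\{Z_v\ge1/2,\ |w|\le N\}$ has probability $1-O(1/N)$. On it, the ratios $r_b=\varphi(w-\eta g_b)/\varphi(w)$ satisfy $|r_b-1|\le N^{-31}$. By Bayes' formula, the exact answers in the two steps are

$$\eta\,\frac{\sum_bA_br_bg_b}{\sum_bA_br_b}\qquad\text{and}\qquad\frac1{A_b}\sum_za_z^b\,z.\tag{10}$$

We compare the queries with the law in (3). For $b\ge1$, the joint density of $(\ell,X_{-n}+U)$ at $((\sigma,b),(v,w))$ is at least $Z_vA_b/(2BN^2)$ times the sampler's density of $(\sigma,v,w)$. Here we used $h^d|\Omega|=\mathrm{vol}(\mathcal V)$. For $b=0$, the same holds with $\sum_{b'}A_{b'}r_{b'}$ in place of $A_b$. On $\mathcal G$, all these factors are at least $1/(4BN^2)$.

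Let $\mathrm{err}_b$ be the error of $\widehat U_n$ at the label $(\sigma,b)$. Then (3) gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{b=0}^B\mathrm{err}_b\Big]\le4N^{12}/K .$$

With probability $1-O(1/N)$, therefore, $\mathcal G$ holds and every $\mathrm{err}_b$ is at most $N^{-64}$. The bound covers all $b$, so it applies to the adaptive choice in step 2.

Suppose that $\mathcal E_3(E)$ holds as well. Since $\sum_bA_b\le N^{30}$, the first formula in (10) gives

$$\Big|\eta^{-1}\Big(\sum_bA_b\Big)\hat y-y\Big|_\infty\le N^{30}\big(3N^{-31}+N^{-31}\big)\le1.$$

By (9), step 1 selects the winning block. Its dominant point $z$ lies in $E$. The second expression in (10) is within $N^{-6}\operatorname{diam}\Omega\le N^{-3}$ of $z$, so step 2 gives $\hat z=z$.

By Lemma C.2, for every $v$ and $E$,

$$\mathbb P(\hat z\in E\mid v)\ge\lambda_v(E)-O(1/N)-\mathbb P\big(\mathcal G^c\text{ or }\max_b\mathrm{err}_b>N^{-64}\bigm| v\big).$$

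Take the worst $E$ for each $v$, average over $v$, and apply Lemma B.1. The output law is within $O(1/N)\le\delta$ of $\mu$. The padding is $O(\log^3N)$, the required accuracy is $\gamma K^{-122}$, and the computation is polynomial in $N$. $\square$

## D Lower Bound for Non-Adaptive Queries

The idea, following [11], is that the answers can be computed from a short additive sketch. A reliable sampler then recovers many data points from one sketch, by subtracting each point that it finds.

*Proof of Theorem 2.2.* Let $\mathcal C=[0,1]^d\cap d^{-1/2}\mathbb Z^d$, so that $|\mathcal C|\ge d^{d/2}$. Put

$$m=\lfloor\tfrac12\log_2d\rfloor,\qquad\eta=(\varepsilon/nQ)^{12}.$$

For $T\subset\mathcal C$ with $1\le|T|\le m$, let $Y$ be uniform on $T$. Since $\gamma=\delta=1/d$, rounding the sampler's output to $d^{-1/2}\mathbb Z^d$ gives a point of $T$ with probability at least $1-2/d$.

*The sketch.* Let $(t,x)$ be a uniformly chosen one of the $Q$ queries, where $t$ indexes the noise. Its law does not depend on $T$. Given $t$, let $\rho_t$ be the density of the absolutely continuous part of the law of $x$. Let $\mathcal Z_t$ be a Lebesgue null set carrying the singular part.

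Let $p_{y,t}$ and $D_{y,t}$ be the noisy density and the denoiser when $Y=y$. Define

$$\Phi_y(t,x)=\frac{p_{y,t}(x)}{\rho_t(x)}\big(1,D_{y,t}(x)\big)\quad\text{if }\rho_t(x)>0,\ x\notin\mathcal Z_t,$$

and $\Phi_y=0$ on $\mathcal Z_t$. Almost every query is covered by these two cases, and $\mathbb E|\Phi_y(t,x)|\le3\sqrt n$. Let $\bar\Phi_y$ be $\Phi_y$ rounded to $\eta\mathbb Z^{n+1}$.

*The oracle for $T$.* Suppose that $\Phi_y(t,x)$ is defined and has norm at most $1/\eta$ for all $y\in T$. Write $\sum_{y\in T}\bar\Phi_y=(\hat a,\hat b)\in\mathbb R\times\mathbb R^n$. Answer $\hat b/\hat a$ if $\hat a\ge\sqrt\eta$, and answer $0$ otherwise. At all other $(t,x)$, answer with the true denoiser $D$.

We check the accuracy, ignoring the null set $\mathcal Z_t$. The unrounded sum has the form $(a,aD)$, and the noisy density is $a\rho_t/|T|$. If $\hat a\ge\sqrt\eta$, the error is at most $m\sqrt\eta(\sqrt n+|D|)$. The set where $\hat a<\sqrt\eta$ has $a\le2\sqrt\eta$, and hence probability at most $2\sqrt\eta$. Since $\mathbb E|D|^4\le\mathbb E|X|^4\le Cn^2$, the mean squared error is at most

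$$Cm^2n\eta+Cn\eta^{1/4}\le\varepsilon^2.$$

*Peeling.* Given the sampler's randomness, call an $m$-element set $S\subset\mathcal C$ *good* if both of the following hold.

- At every query, $|\Phi_y|\le1/\eta$ for all $y\in S$.
- For every nonempty $T\subset S$, the rounded output under the oracle for $T$ lies in $T$.

A fixed $S$ fails with probability at most $3Qm\sqrt n\,\eta+2^{m+1}/d\le1/2$. Fix the randomness so that at least half of all $S$ are good.

A good $S$ is determined by the $Q$ sums $\sum_{y\in S}\bar\Phi_y$. Indeed, these sums determine the answers, and hence a point $y\in S$. We subtract its known vectors $\bar\Phi_y$ and repeat with $S\setminus\{y\}$.

Each coordinate of each sum takes at most $5m/\eta^2$ values. Therefore

$$(5m/\eta^2)^{Q(n+1)}\ge\frac12\binom{|\mathcal C|}m\ge\frac12\big(d^{d/2}/m\big)^m.$$

Taking logarithms proves the theorem. $\square$

## E Sampling without Padding

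Here the first round locates a heavily weighted point roughly, using $O(\log d)$ coordinates. Because of the Gaussian smoothing, a thin tube in these coordinates has polynomially small mass. Restricting to such a tube isolates the point in the second round.

After rescaling, $\gamma=1$ and $R\ge1$. Fix a large integer $b\ge100$. Constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $d\to\infty$ with $R$ and $b$ fixed. Set

$$N=d,\qquad h=d^{-2},\qquad k=\lceil20\ln d/\ln b\rceil,\qquad T=b^{19}.$$

For $z\in\mathbb R^{d-1}$, write $\|z\|=k^{-1/2}|(z_1,\dots,z_k)|$. All balls, segments and tubes below refer to this seminorm. Let

$$\mathcal V=[0,1)^k\times[0,d^2)^{d-1-k},\qquad\Omega=\{z\in h\mathbb Z^{d-1}:\|z\|\le b,\ z_j\in[0,d^2)\text{ for }j>k\}.$$

Take a power of two $M\in[d|\Omega|,2d|\Omega|]$.

For any $i$, let $\mu$ be the density of $X_{-i}$. By (8) and the bound $\|z^*\|\le\|X_{-i}\|+1$, Lemma B.1 applies with $\beta=O(R^2/b^2)+o(1)$.

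A Euclidean ball of radius $r\sqrt k$ in $\mathbb R^k$ has volume at most $(\sqrt{2\pi e}\,r)^k$, and the standard Gaussian density in $\mathbb R^k$ is at most $(2\pi)^{-k/2}$. Counting lattice points by volume gives, for large $d$, $Z_v\ge1/2$, any $w$ and any $r\ge1/b$,

$$\lambda_v\{z:\|z-w\|\le r\}\le3(2r)^k,\qquad h^{d-1}|\Omega|\le(5b)^k\,\mathrm{vol}(\mathcal V).\tag{11}$$

### E.1 Noise and sampler

Choose a $1/b$-net of the ball $\{\|w\|\le4b\}\subset\mathbb R^k$ with at most $(1+8b^2)^k=d^{O(1)}$ points. For each seed $s$, consider the following list of $d^{O(1)}$ functions on $\Omega$:

$$F_0=1,\qquad F_\pm(z)=1+d^{-7}W_z\mathbf 1_{\xi_z=\pm1},\qquad F_{w,w'}(z)=W_z\mathbf 1\{\operatorname{dist}(z,[w,w'])\le2/b\},$$

where $w,w'$ range over the net. A label consists of $s$ and an entry $F$ of this list. Give weight $F(z)$ to the outcome with that label and $U=z$, and normalize. Apply Theorem 2.4 with $n=d$, $I=\{1,\dots,d\}$ and $K=d^{C_2}$, for a large absolute integer $C_2$.

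The sampler draws $i$, $\omega$ and $v\in\mathcal V$ uniformly, once. Write $\lambda=\lambda_v$. Let $\hat z_F=\widehat U_i(\omega,(s,F),v)$. It estimates $\sum_zzF(z)\lambda(z)/\lambda(F)$, where $\lambda(F)=\sum_zF(z)\lambda(z)$. Let $\mathrm{err}_F$ be its error.

The density comparison of Appendix C.3, together with (11), gives

$$\mathbb E\Big[\mathbf 1_{Z_v\ge1/2}\sum_F\lambda(F)\,\mathrm{err}_F\Big]\le d^{O(1)}/K\le d^{-10}.$$

Hence, outside a set of $(i,\omega,v)$ of probability $O(\beta)+o(1)$,

$$Z_v\ge1/2\qquad\text{and}\qquad\mathbb E_s\sum_F\lambda(F)\,\mathrm{err}_F\le d^{-9}.\tag{12}$$

A *trial* draws a fresh seed $s$ and makes at most four evaluations.

1. Compute $\hat z_0$ and $\widehat S=d^7(\hat z_+-\hat z_-)$. Reject if $\|\widehat S\|<T/4$.
2. Let $w,w'$ be the net points nearest to $\hat z_0\pm2b\widehat S/\|\widehat S\|$. Round $\hat z_{w,w'}$ to a lattice point $\hat z$.
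3. Accept $\hat z$ if $1/4\le\|\hat z-\hat z_0\|\le\|\widehat S\|/T$.

### E.2 Analysis

**Lemma E.1.** Assume (12), and let $\nu(z)$ be the probability that a trial accepts $z$. Then $\|T\nu-\lambda\|_{\ell^1}=O(1/b)+o(1)$.

*Proof.* Let $\bar z$ be the mean of $\lambda$, so that $\|z-\bar z\|\le2b$ on $\Omega$. Call $z$ *heavy* if $a_z\ge b^{10}$. If $\|z-\bar z\|>0$, let $\Gamma_z$ be the segment with endpoints $\bar z\pm2b(z-\bar z)/\|z-\bar z\|$, which contains $z$. Let $\mathcal T_z$ be its $4/b$-neighborhood. This tube is covered by $4b^2+1$ balls of radius $5/b$. By (11),

$$\lambda(\mathcal T_z)\le15b^2(10/b)^k\le15b^2d^{-10}.$$

Let $\mathcal G$ be the event that all of the following hold.

- (a) At most one point is heavy.
- (b) $\big\|\sum_{z\text{ not heavy}}\xi_za_z(z-\bar z)\big\|\le T/b^3$.
- (c) For every heavy $z$ with $\|z-\bar z\|>0$, we have $\sum_{z'\in\mathcal T_z\setminus\{z\}}a_{z'}\le d^{-6}$.
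- (d) $A\le d^3$ and $\sum_F\lambda(F)\,\mathrm{err}_F\le d^{-8}$.

We bound the failure probabilities using pairwise independence and Lemma B.2(i). Condition (a) fails with probability at most $b^{-20}$. The sum in (b) has second moment at most $8b^{12}$, so (b) fails with probability at most $8b^{-20}$. For (c), condition on $z$ being heavy, apply Markov's inequality, and sum over $z$. This gives at most $b^{-10}\cdot d^2\cdot15b^2d^{-10}\cdot d^6=o(1)$. Condition (d) fails with probability at most $2/d$. Thus

$$T\,\mathbb P(\mathcal G^c)\le9/b+o(1).\tag{13}$$

Work on $\mathcal G$. The exact answer for $F_\pm$ is

$$\bar z+\frac{d^{-7}\sum_{\xi_z=\pm1}a_z(z-\bar z)}{1+d^{-7}\sum_{\xi_z=\pm1}a_z}.$$

By (d), $\|\hat z_0-\bar z\|\le d^{-8}$ and

$$\Big\|\widehat S-\sum_z\xi_za_z(z-\bar z)\Big\|\le2bd^{-7}A^2+2/d=o(1).$$

If no point is heavy, step 1 rejects by (b). Otherwise the unique heavy point $z$ satisfies

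$$\|\widehat S-\xi_za_z(z-\bar z)\|\le2T/b^3.\tag{14}$$

Suppose that step 1 does not reject. By (14), the unit directions of $\widehat S$ and $\xi_z(z-\bar z)$ differ by at most $16/b^3$. So $w$ and $w'$ are within $32/b^2+1/b+o(1)\le2/b$ of the endpoints of $\Gamma_z$. The queried tube therefore contains $z$ and is contained in $\mathcal T_z$. The Euclidean diameter of $\Omega$ is at most $d^3$. By (c) and (d), the answer is within Euclidean distance $d^{-3}+d^{-8}<h/2$ of $z$. Hence $\hat z=z$.

By (14), acceptance on $\mathcal G$ implies $a_z\ge T(1-1/b)$. Conversely, on $\mathcal G$ the conditions $a_z\ge T(1+1/b)$ and $\|z-\bar z\|\ge1/3$ imply acceptance of $z$.

Let $\nu_{\mathcal G}$ be the part of $\nu$ that comes from $\mathcal G$. The first implication gives $T\nu_{\mathcal G}\le\lambda/(1-1/b)$. The second, with (11) and Bonferroni's inequality, gives

$$T\nu_{\mathcal G}(\Omega)\ge\frac{1-3(2/3)^k}{1+1/b}-\frac{T|\Omega|}M-\frac1T-T\,\mathbb P(\mathcal G^c)=1-O(1/b)-o(1).$$

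The remaining part of $T\nu$ is bounded by (13). $\square$

*Proof of Theorem 2.3.* Run $bT$ independent trials in parallel and keep the first accepted point $\hat z$. If none accepts, take $\hat z=0$. This uses at most $4b^{20}$ evaluations in two rounds.

Assume (12). By Lemma E.1, all trials reject with probability at most $e^{-b/2}$. Otherwise $\hat z$ has the normalized law $\nu$, which is within $O(1/b)+o(1)$ of $\lambda_v$. By Lemma B.1, the law of $(i,v-\hat z)$ is within $O(R^2/b^2+1/b)+o(1)$ of the law of $(i,X_{-i})$.

The sampler outputs $v-\hat z$ with an independent standard normal inserted in position $i$. It remains to bound the effect of replacing a uniformly random coordinate of $X$ in this way. Given $Y=y$, the resulting law has density

$$\frac1d\sum_{i=1}^d\frac{\varphi(x_i)}{\varphi(x_i-y_i)}$$

with respect to $\mathcal N(y,I_d)$. The summands are independent, with mean $1$ and second moment $e^{y_i^2}\le e^{R^2}$. The replacement therefore costs at most $e^{R^2/2}/\sqrt d=o(1)$ in total variation.

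Taking $b=\lceil C'R/\delta\rceil$ with a large absolute $C'$, and then $d$ large, completes the proof. $\square$
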